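# A Sharp Localization Threshold for Group Fused Precision Matrix Estimators, Attained by the D-trace Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Poignard, Pong and Takeda locate change points in a precision matrix by combining the D-trace loss with an unweighted group fused penalty. We determine how far their signal condition can be relaxed, by tuning or by changing the loss, when the penalty is kept. Consider $T$ independent centered Gaussian vectors in $\mathbb R^p$ whose covariance matrices have condition number at most $\kappa$. There is one change, of affine-invariant size $\eta$, at a fixed fraction $\tau<1/2$ of the sample. Put
$$c_\tau=\frac{1-2\tau}{2\tau^2(1-\tau)},\qquad \nu^*=p(p+1)+\Big\lfloor\frac{p^2}{4}\Big\rfloor\frac{(\kappa-1)^2}{2\kappa}.$$
Suppose that $p\to\infty$, $\kappa p=o(T)$ and $T\eta^2\ge(1+\epsilon)c_\tau\nu^*$. Then, with probability tending to one, a suitably tuned D-trace estimator exists and reports exactly one change point, with error $o_p(T)$.

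Conversely, fix a large $p$, any $\kappa>1$ and any smooth convex Fisher-consistent loss, and let $T\to\infty$. There are changes with $\lim T\eta^2\ge(1-\epsilon)c_\tau\nu^*$ that, with high probability, no fusion parameter and no vanishing LASSO weight can locate. In this worst-case sense the D-trace loss is asymptotically optimal, including the constant. Its threshold has order $\kappa p^2$, whereas the Gaussian likelihood needs at least order $\kappa^2p^2$.

## 1 Introduction

Fused penalties turn the search for change points into a convex program. They were analyzed for scalar signals in [7] and for vector signals in [1]. For precision matrices, the Group Fused Graphical LASSO [3, 4] adds such a penalty to the Gaussian likelihood. Lin, Poignard, Pong and Takeda [10] replace the likelihood by the D-trace loss of [16], which is the score matching loss [8] of the Gaussian family. They call the resulting estimator the Group Fused D-trace LASSO (GFDtL). A least squares analogue for covariance matrices is studied in [9].

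Theorem 3.1 of [10] shows that the GFDtL is consistent, provided that it returns the correct number of change points and the covariance eigenvalues stay in a fixed compact subset of $(0,\infty)$. For one change of size $\eta$ at a fixed fraction of the sample, its assumptions require $T\eta^2\gg p^3\log(pT)$. The D-trace loss is preferred there for its simplicity and its performance in simulations. This leaves two questions. How much signal does the estimator need, in terms of dimension and conditioning? Would another loss need less?

The closest earlier result is Theorem 2 of Bleakley and Vert [1]. It treats a mean shift in isotropic Gaussian noise under the squared loss, and gives the exact noise level at which the *first* change point on the regularization path becomes incorrect. Our factor $c_\tau$ comes from their formula, and our upper bound adapts their computation. Their theorem does not cover the rest of the path, anisotropic noise or curvature, or the choice of the loss. A different failure of fused estimators, caused by consecutive jumps in the same direction, is studied in [12].

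Optimizing over losses is a classical theme. The likelihood score minimizes the sandwich variance among estimating functions [5], and the best convex loss for linear regression is identified in [2]. The group fused penalty leads to a different criterion, under which the likelihood is far from optimal. Thresholds for procedures without a fusion penalty, such as those in [6, 15], answer a different question, and our lower bound does not apply to those procedures.

Our results concern independent Gaussian data with one off-center change, and there are three of them.

1. The GFDtL succeeds above $c_\tau\nu^*$ when $p\to\infty$ and $\kappa p=o(T)$. Existence and the correct number of change points are conclusions, and only condition numbers are restricted (Theorem 3.1).
2. Each smooth convex Fisher-consistent loss $\ell$ has an index $\nu(\ell)$. For fixed $p$ and $T\to\infty$, there are changes just below $c_\tau\nu(\ell)$ for which its entire regularization path fails (Theorem 3.2).
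3. The D-trace loss has index $\nu^*$. Every smooth Fisher-consistent loss has index at least $(1-Cp^{-1/6})\nu^*$, uniformly in $\kappa$. Among convex losses affine in $xx^\top$, the minimum is exactly $\nu^*$ for every $p\ge4$ (Theorem 4.2).

Section 2 sets up the model. Section 3 states the upper and lower bounds, and Section 4 minimizes the index over losses. Section 5 discusses what remains open. Auxiliary results and all proofs are in the Appendices.

***Notation:*** The space $\mathcal S^p$ of symmetric matrices carries the trace inner product. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_s$ for operator norms, and $\|A\|_{1,\mathrm{off}}=\sum_{i\ne j}|A_{ij}|$. We set $\mathrm{Sym}(A)=(A+A^\top)/2$, $[A,B]=AB-BA$, $P_i=e_ie_i^\top$, and $E_{ij}=e_ie_j^\top+e_je_i^\top$ for $i\neq j$. Derivatives of a loss $\ell(\Theta,x)$ are taken in $\Theta$. The symbol $\mathbb E_\Omega$ denotes expectation for $X\sim\mathcal N(0,\Omega^{-1})$. Constants $C$ may change from line to line. They depend at most on $\tau$, and are absolute in Theorem 4.2 and its proof.

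## 2 Framework

Let $p\ge2$ and $\kappa>1$. Fix $\tau\in(0,1/2)$ and put $T^*=\lfloor\tau T\rfloor$; the case $\tau>1/2$ follows by reversing time. We observe independent centered Gaussian vectors $X_1,\dots,X_T$, with covariance $\Sigma_1$ for $t\le T^*$ and $\Sigma_2$ for $t>T^*$. The size of the change is
$$\eta=\|\bar\Sigma^{-1/2}(\Sigma_1-\Sigma_2)\bar\Sigma^{-1/2}\|,\qquad \bar\Sigma=\frac{T^*}{T}\Sigma_1+\frac{T-T^*}{T}\Sigma_2 .$$
Under the eigenvalue bounds of [10], $\eta$ is comparable to the jump size $\|\Sigma_1^{-1}-\Sigma_2^{-1}\|$ used there. Throughout,
$$c_\tau=\frac{1-2\tau}{2\tau^2(1-\tau)},\qquad \rho=\frac{\kappa+1}{2\sqrt\kappa},\qquad \nu^*=p(p+1)+2\lfloor p^2/4\rfloor(\rho^2-1).$$
This is the $\nu^*$ of the abstract, and $\kappa p^2/9\le\nu^*\le p(p+1)\rho^2$.

Given a loss $\ell$ and a convex set $\mathcal D\subset\mathcal S^p$, consider
$$\min_{\Theta_1,\dots,\Theta_T\in\mathcal D}\ \sum_{t=1}^T\ell(\Theta_t,X_t)+\lambda_1T\sum_{t=1}^T\|\Theta_t\|_{1,\mathrm{off}}+\lambda_2T\sum_{t=1}^{T-1}\|\Theta_{t+1}-\Theta_t\|. \tag{2.1}$$
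The GFDtL and the likelihood estimator of [4] correspond to
$$\ell_D(\Theta,x)=\tfrac12\|\Theta x\|^2-\operatorname{tr}\Theta\ \text{ on }\{\Theta\succeq0\},\qquad \ell_G(\Theta,x)=x^\top\Theta x-\log\det\Theta\ \text{ on }\{\Theta\succ0\}.$$
The change points of a minimizer form the set $\widehat{\mathcal T}=\{t:\widehat\Theta_{t+1}\ne\widehat\Theta_t\}$.

Let $\mathcal L(\delta,a)$ be the event that, for *some* $\lambda_1\in[0,a/T]$ and *some* $\lambda_2\ge0$, problem (2.1) has a minimizer with
$$\emptyset\ne\widehat{\mathcal T}\subset[T^*-\delta T,\ T^*+\delta T].$$
Outside this event, no tuning in this range achieves Hausdorff error at most $\delta T$, even if it uses both the data and the truth. Where measurability is in question, probabilities are outer probabilities.

## 3 Asymptotic Properties

We begin with the upper bound. Let $\widehat S=T^{-1}\sum_tX_tX_t^\top$ and
$$\widehat Q_t=\sum_{r\le t}\big(\mathrm{Sym}(\widehat S^{-1}X_rX_r^\top)-I_p\big),\qquad \widehat T=\mathop{\arg\max}_{1\le t<T}\|\widehat Q_t\|,\qquad \widehat\lambda=\|\widehat Q_{\widehat T}\|/T.$$

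**Theorem 3.1.** *Fix $\epsilon>0$, and let $p,\kappa,\Sigma_1,\Sigma_2$ depend on $T$. Suppose that each $\Sigma_j$ has condition number at most $\kappa$ and that*
$$\kappa p=o(T),\qquad T\eta^2\ge(1+\epsilon)c_\tau\nu^*,\qquad T\eta^2/\kappa\to\infty .$$
*(The third condition follows from the second if $p\to\infty$.) Then:*

*(i) $\widehat T-T^*=o_p(T)$.*

*(ii) With probability tending to one, there is a nonempty open interval with right endpoint $\widehat\lambda$ such that, for $\lambda_1=0$ and every $\lambda_2$ in this interval, the GFDtL exists, is unique, and has $\widehat{\mathcal T}=\{\widehat T\}$.*

**Remark 1.** For bounded $\kappa$, the signal condition has order $p^2$, against $p^3\log(pT)$ in [10]. The latter also covers dependent data and several changes, and bounds the error of the estimated precision matrices. Theorem 3.1 concerns only the change point.

The lower bound uses precision matrices in $\mathcal K=\{\Omega:I_p\preceq\Omega\preceq\kappa I_p\}$. The loss may depend on $p$, $\kappa$ and $\tau$, but not on $T$.

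**Assumption 1.** The set $\mathcal D$ contains an open neighborhood $\mathcal U$ of $\mathcal K$ on which the following hold.

(i) The loss is measurable in $x$ and twice continuously differentiable in $\Theta$. The loss and its first two derivatives are bounded by a polynomial in $\|x\|$.

(ii) For every $\Omega\in\mathcal U$, we have $\mathbb E_\Omega\nabla\ell(\Omega,X)=0$, and $H_\Omega=\mathbb E_\Omega\nabla^2\ell(\Omega,X)$ is a positive definite operator on $\mathcal S^p$.

**Assumption 2.** For every $x$, the function $\ell(\cdot,x)$ is finite and convex on $\mathcal D$.

Assumption 1(ii) asks for Fisher consistency at Gaussian distributions only. The loss need not be rotation invariant or quadratic in $x$. Both $\ell_D$ and $\ell_G$ satisfy the two assumptions.

For $\Sigma=\Omega^{-1}$, let $\mathcal J_\Omega D=\Sigma^{1/2}D\Sigma^{1/2}$. Then $\|\mathcal J_\Omega D\|$ is, to first order, the affine-invariant size of a small change $D$ in the precision matrix. Define
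$$s(\ell,\Omega)=\min_{D\ne0}\frac{\|H_\Omega D\|}{\|\mathcal J_\Omega D\|},\qquad \nu(\ell,\Omega)=\frac{\mathbb E_\Omega\|\nabla\ell(\Omega,X)\|^2}{s(\ell,\Omega)^2},\qquad \nu(\ell)=\max_{\Omega\in\mathcal K}\nu(\ell,\Omega).$$
The *index* $\nu(\ell)$ compares the total noise in the gradient with its weakest response to a change. It is unchanged when the loss is multiplied by a positive constant. By dominated convergence, $s(\ell,\cdot)$ and $\nu(\ell,\cdot)$ are continuous.

**Theorem 3.2.** *For every $\epsilon\in(0,1)$ there is $\delta>0$, depending only on $\tau$ and $\epsilon$, with the following property. Fix $p\ge2$, $\kappa>1$ and a loss satisfying Assumptions 1 and 2. There are $\Sigma_1=\Sigma_{1,T}$ and $\Sigma_2$, with inverses in $\mathcal K$, such that $T\eta^2\to(1-\epsilon)c_\tau\nu(\ell)$ and*
$$\limsup_{T\to\infty}\mathbb P\big(\mathcal L(\delta,a_T)\big)\le\epsilon\quad\text{for every nonnegative sequence }a_T\to0. \tag{3.1}$$

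**Remark 2.** Assumption 3 of [10] implies $\lambda_1T\to0$, so (3.1) covers every tuning allowed there. It also excludes a cluster of several estimated change points near $T^*$.

## 4 Optimization over the Loss

We first compute the index for the two losses compared in [10].

**Proposition 4.1.**

*(i) For every $\Omega\succ0$, $\nu(\ell_D,\Omega)=p+\frac12(p^2+\operatorname{tr}\Omega\operatorname{tr}\Omega^{-1})$. Consequently $\nu(\ell_D)=\nu^*$.*

*(ii) $\nu(\ell_G)\ge\kappa^2p(p-1)$.*

One might hope to remove $\kappa$ altogether. The estimating function $\Theta^{1/2}xx^\top\Theta^{1/2}-I_p$ would have index $p(p+1)$ at every $\Omega$. However, it is not the gradient of a loss. The next result shows that, for large $p$, no gradient does appreciably better than that of the D-trace loss.

**Theorem 4.2.** *Let $\kappa>1$ and let $\ell$ satisfy Assumption 1.*

*(i) $\nu(\ell)\ge(1-Cp^{-1/6})\,\nu^*$, where $C$ is an absolute constant.*

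*(ii) If $p\ge4$, Assumption 2 holds, and $\ell(\Theta,x)$ is an affine function of $xx^\top$, then $\nu(\ell)\ge\nu^*$.*

Part (i) does not need convexity. After averaging the loss over rotations, the gradient satisfies a telescoping identity across the eigenspaces of $\Omega$. We insert a thin ladder of eigenvalues between $1$ and $\kappa$. Sensitivity to changes between neighboring rungs then forces large noise between the top and bottom eigenspaces.

For part (ii), we test convexity along a direction in which the D-trace loss is flat. Flat directions of this kind are also what can make the problem in [10] unbounded from below.

Applying Theorem 3.2 with $\epsilon/2$ in place of $\epsilon$ gives the following.

**Corollary 4.3.** *For every $\epsilon\in(0,1)$ there are $\delta>0$ and $p_0$ such that, for every $\kappa>1$:*

*(i) If $p\ge p_0$ and $\ell$ satisfies Assumptions 1 and 2, then (3.1) holds along a sequence of models with precision matrices in $\mathcal K$ and $\lim T\eta^2\ge(1-\epsilon)c_\tau\nu^*$. If $\ell$ is also affine in $xx^\top$, then $p\ge4$ suffices.*

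*(ii) For the Gaussian likelihood and any $p\ge2$, (3.1) holds along such a sequence with $\lim T\eta^2\ge(1-\epsilon)c_\tau\kappa^2p(p-1)$.*

**Remark 3.** Since $\delta$ does not depend on $p$ or $\kappa$, a diagonal argument produces these failures along sequences with $p\to\infty$ and $\kappa p=o(T)$. So the factor $1+\epsilon$ in Theorem 3.1 cannot be replaced by $1-\epsilon$, for the GFDtL or for any family of losses satisfying Assumptions 1 and 2. When $p$ and $\kappa$ are both large, $\nu^*\sim\kappa p^2/8$, and the likelihood needs at least about $8\kappa$ times as many observations. This compares worst cases, and does not say that the D-trace loss is better for every individual change.

## 5 Concluding Remarks

For one off-center change in Gaussian data, the unweighted group fused penalty has worst-case threshold $c_\tau\nu^*$ as $p\to\infty$. The D-trace loss attains it, and no smooth convex Fisher-consistent loss improves on it. This gives a statistical reason for the choice of loss in [10].

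The threshold belongs to the penalty and is not an information-theoretic limit. Position-dependent weights [1] and adaptive weights [9] are not covered. The precision matrices in the lower bound are dense, so gains from sparsity are not excluded. Sharp constants for several changes, for dependent data, and for $\tau=1/2$ remain open.

## Appendix A. Preliminary Results

Write $\ell_t(\Theta)=\ell(\Theta,X_t)+\lambda_1T\|\Theta\|_{1,\mathrm{off}}$ and $g(u)=\min(u,\tau)-u\tau$. The first lemma gives the usual optimality conditions; compare [1] and [10, Lemma B.3].

**Lemma A.1.** *Let $\lambda_2>0$, and let each $\ell_t$ be convex and differentiable at an interior point $\Theta_t$ of $\mathcal D$. Put $Z_t=\sum_{r\le t}\nabla\ell_r(\Theta_r)$. Then $(\Theta_t)$ minimizes (2.1) if and only if $Z_T=0$, $\|Z_t\|\le\lambda_2T$ for all $t$, and*
$$Z_t=\lambda_2T\,\frac{\Theta_{t+1}-\Theta_t}{\|\Theta_{t+1}-\Theta_t\|}\quad\text{whenever }\Theta_{t+1}\ne\Theta_t .$$
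*In that case, no minimizer has a change point at a time $t$ with $\|Z_t\|<\lambda_2T$.*

*Proof.* The conditions say that zero is a subgradient in the variables $\Theta_T$ and $\Theta_{t+1}-\Theta_t$. Suppose they hold, and take another sequence with increments $D_t$. By convexity and summation by parts, its objective exceeds the minimum by at least $\sum_t(\lambda_2T\|D_t\|-\langle Z_t,D_t\rangle)$. This proves the last claim. ∎

Write $\partial^2y_t=y_{t+1}-2y_t+y_{t-1}$.

**Lemma A.2.** *Suppose that real sequences satisfy $y_0=y_T=0$ and $\partial^2y_t=\pi_t(y_t+f_t)$ for $0<t<T$, with $\pi_t\ge0$. Then $\max_ty_t\le\max(\{0\}\cup\{-f_t:\pi_t>0\})$.*

*Proof.* If the maximum is positive, then $\partial^2y_t<0$ at the first maximizer. At that time, $\pi_t>0$ and $y_t<-f_t$. ∎

**Lemma A.3.** *Fix $\gamma\in(0,1)$ and let $\epsilon_n\downarrow0$. For each $n$, suppose we are given the following objects on a Euclidean space, all depending on $n$:*

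- *a covariance operator $V$ with $\operatorname{tr}V=1$, and $\beta=V^{1/2}B$ for a standard Brownian bridge $B$;*
- *a Gaussian vector $q$, independent of $\beta$, with covariance at most $V$ and $2\mathbb E\|q\|^2\le1-\gamma$;*
- *a deterministic increasing chain of orthogonal projections $\Pi_k$.*

*Let $\mathcal Z(q)$ be the convex hull of the points $\Pi_kq$. Then the probability that some $\zeta\in\mathcal Z(q)$ satisfies*
$$\|(1-v)\zeta+\beta(v)\|\le\|\zeta\|+\epsilon_n\quad\text{for all }v\in[\epsilon_n,1] \tag{A.1}$$
*tends to zero.*

*Proof.* We have $\|\zeta\|\le\|q\|=O_p(1)$. Squaring (A.1) gives, for each fixed $v\in(0,1]$,
$$\|\beta(v)\|^2+2(1-v)\langle\zeta,\beta(v)\rangle\le2v\|q\|^2+o_p(1). \tag{A.2}$$

We first bound the cross term. Let $\xi$ be centered and independent of $q$, with $\mathbb E\|\xi\|^2\le1$ and covariance of operator norm at most $\sigma\le1$. For $j\le k$,
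$$\|\Pi_kq-\Pi_jq\|^2=\|\Pi_kq\|^2-\|\Pi_jq\|^2 .$$
Hence at most $2\sigma^{-1/2}$ of the points $\Pi_kq$ form a $\sigma^{1/4}\|q\|$-net of all of them. Bounding the maximum over the net by the square root of a sum of squares gives
$$\mathbb E\Big[\max_{\zeta\in\mathcal Z(q)}|\langle\zeta,\xi\rangle|\ \Big|\ q\Big]\le3\sigma^{1/4}\|q\|. \tag{A.3}$$

It suffices to treat subsequences along which, for every $i$, the $i$th largest eigenvalue $\sigma_{i,n}$ of $V$ converges to some $\sigma_i$. Here the list of eigenvalues is padded with zeros.

*Case 1: $\sigma_1=0$.* By (A.3), the cross term in (A.2) is $o_p(1)$. The variances of $\|\beta(v)\|^2$ and $\|q\|^2$ are $O(\|V\|_s)=o(1)$, and $\mathbb E\|\beta(v)\|^2=v(1-v)$. At $v=\gamma/2$, (A.2) therefore gives $1-\gamma/2\le1-\gamma+o_p(1)$. This event has vanishing probability.

*Case 2: $\sigma_1>0$.* Choose $k_n\to\infty$ so slowly that $\sum_{i\le k_n}|\sigma_{i,n}-\sigma_i|\to0$. Use the eigenbases of $V$ to embed all the spaces in the Hilbert space $\mathbb H$ of square-summable sequences, with the same independent scalar bridges $B_i$ for every $n$.

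The eigenvalues beyond $k_n$ are at most $1/k_n$. By (A.3), those coordinates contribute $o_p(1)$ to the cross term. Their contribution to $\|\beta(v)\|^2$ is nonnegative. The first $k_n$ coordinates converge in mean square to $\beta_\infty(v)=(\sqrt{\sigma_i}B_i(v))_i$.

Fix $R>0$. Let $\mathcal E_m$ be the event that some $\zeta\in\mathbb H$ with $\|\zeta\|\le R$ satisfies
$$\|\beta_\infty(v)\|^2+2(1-v)\langle\zeta,\beta_\infty(v)\rangle\le3vR^2\quad\text{for }v=2^{-1},\dots,2^{-m}. \tag{A.4}$$
By (A.2) and Markov's inequality for $\|q\|^2$, the limit superior of the probability in the lemma is at most $R^{-2}+\mathbb P(\mathcal E_m)$. The events $\mathcal E_m$ decrease. On their intersection, weak compactness of the ball gives a single $\zeta$ satisfying (A.4) for all $m$.

Write $\beta_\infty(v)=W(v)-vW(1)$, where $W$ is a Brownian motion. The sequence $2^{j/2}W(2^{-j})$ is a moving average of the normalized dyadic increments of $W$, which are i.i.d. It is therefore stationary and ergodic. Its marginal law has full support in the closed span $\mathbb H_0\neq\{0\}$ of the coordinates with $\sigma_i>0$. Hence, almost surely, the points $2^{j/2}\beta_\infty(2^{-j})$ are dense in $\mathbb H_0$.

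For every $\zeta$, the set $\{y\in\mathbb H_0:\|y\|^2>3R^2,\ \langle\zeta,y\rangle\ge0\}$ has nonempty interior in $\mathbb H_0$. A visit to this set contradicts (A.4). Thus $\mathbb P(\mathcal E_m)\to0$, and we conclude by letting $R\to\infty$. ∎

Differentiating $\mathbb E_\Omega\nabla\ell(\Omega,X)=0$ in a direction $D$ gives
$$H_\Omega D=\tfrac12\,\mathbb E_\Omega\big[(X^\top DX)\,\nabla\ell(\Omega,X)\big]. \tag{A.5}$$
The next lemma averages over the orthogonal group, as in the classical Hunt–Stein argument.

**Lemma A.4.** *Let $\ell$ satisfy Assumption 1. For $\Theta$ near $\mathcal K$, let $\bar\ell(\Theta,x)=\int\ell(O\Theta O^\top,Ox)\,dO$, where $dO$ is Haar probability measure. Fix $\Omega=\operatorname{diag}(\theta_i)\in\mathcal K$ and $X\sim\mathcal N(0,\Omega^{-1})$. Put*
$$z=\Omega^{1/2}X,\qquad G=\nabla\bar\ell(\Omega,X),\qquad H=\mathbb E\nabla^2\bar\ell(\Omega,X).$$
*There is $s>0$ such that $H\succeq s\mathcal J_\Omega$ and $\mathbb E[G_{ij}z_iz_j]\ge s$ for all $i\ne j$. Moreover, if $I,I'$ are disjoint nonempty index sets and $m$ is the average of $\mathbb E[G_{ij}z_iz_j]$ over $I\times I'$, then*
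$$\nu(\ell)\ge p(p+1)+2|I||I'|\,(m^2/s^2-1). \tag{A.6}$$

*Proof.* For each $\Omega'\in\mathcal K$, the definition of $s(\ell,\Omega')$ says that $H_{\Omega'}^2\succeq s(\ell,\Omega')^2\mathcal J_{\Omega'}^2$. The square root is operator monotone, so $H_{\Omega'}\succeq s(\ell,\Omega')\mathcal J_{\Omega'}$. Put $s=\int s(\ell,O\Omega O^\top)\,dO$. Averaging gives $H\succeq s\mathcal J_\Omega$, and Minkowski's inequality gives
$$(\mathbb E\|G\|^2)^{1/2}\le s\sqrt{\nu(\ell)}. \tag{A.7}$$

The loss $\bar\ell$ also satisfies Assumption 1. Apply (A.5) to it with $D=E_{ij}$ and with $D=P_i$, and take the inner product with $D$. This gives
$$\mathbb E[G_{ij}z_iz_j]\ge s\quad(i\ne j),\qquad \mathbb E[G_{ii}(z_i^2-1)]\ge2s .$$
By Cauchy–Schwarz, $\mathbb EG_{ij}^2\ge(\mathbb E[G_{ij}z_iz_j])^2\ge s^2$ for $i\ne j$, and $\mathbb EG_{ii}^2\ge2s^2$. By Jensen's inequality, the entries in $I\times I'$ and in $I'\times I$ together contribute at least $2|I||I'|m^2$ to $\mathbb E\|G\|^2$. Summing over all entries and using (A.7) proves (A.6). ∎

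## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

***Proof of point (i).*** Work in an eigenbasis of $\bar\Sigma$, and let $\theta_i$ be the eigenvalues of $\bar\Sigma^{-1}$. The condition number of $\bar\Sigma$ is at most $\kappa$, because $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave. The operator
$$\mathcal PM=\mathrm{Sym}(\bar\Sigma^{-1/2}M\bar\Sigma^{1/2})$$
on $\mathcal S^p$ multiplies entry $(i,j)$ by $(\theta_i+\theta_j)/(2\sqrt{\theta_i\theta_j})$, which lies in $[1,\sqrt\kappa]$.

Put $\Lambda_j=\bar\Sigma^{-1/2}\Sigma_j\bar\Sigma^{-1/2}$. Then $\|\Lambda_j\|_s\le C$ and $\|\Lambda_j^{1/2}-I_p\|\le\|\Lambda_j-I_p\|\le\eta$. In regime $j$, write $Y_t=\bar\Sigma^{-1/2}X_t=\Lambda_j^{1/2}z_t$, with $z_t$ standard Gaussian. Let
$$\widetilde S=T^{-1}\sum_tY_tY_t^\top,\qquad M_t=\sum_{r\le t}Y_rY_r^\top-t\widetilde S .$$
The sample covariance of $n\ge p$ standard Gaussian vectors has expected spectral error $O(\sqrt{p/n})$ [14, Theorem 4.7.1]. Applying this in each regime gives $\|\widetilde S-I_p\|_s=O_p(\sqrt{p/T})$. Since $\widehat Q_t=\mathrm{Sym}(\bar\Sigma^{-1/2}\widetilde S^{-1}M_t\bar\Sigma^{1/2})$, we have, uniformly in $t$,
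$$\|\widehat Q_t-\mathcal PM_t\|\le\sqrt\kappa\,\|\widetilde S^{-1}-I_p\|_s\,\|M_t\|=o_p(1)\,\|\mathcal PM_t\|. \tag{B.1}$$

Define
$$\bar\eta=\|\mathcal P(\Lambda_1-\Lambda_2)\|\ge\eta,\qquad \vartheta=\frac{\nu(\ell_D,\bar\Sigma^{-1})}{T\bar\eta^2},\qquad \xi_t=\frac{\mathcal P(Y_tY_t^\top-\Lambda_j)}{\bar\eta\sqrt T}.$$
The formula in Proposition 4.1(i) is scale invariant, so $\vartheta c_\tau\le1/(1+\epsilon)$. Uniformly in $t$,
$$\mathbb E\|\xi_t\|^2=\vartheta+o(1),\qquad \mathbb E\|\xi_t\|^4\le\frac{C\kappa^2p^4}{(T\bar\eta^2)^2}\le C,\qquad \|\mathrm{Cov}(\xi_t)\|_s\le\frac{C\kappa}{T\bar\eta^2}=o(1). \tag{B.2}$$
To see the first claim, note that $\mathbb E\|\mathcal P(z_tz_t^\top-I_p)\|^2=\nu(\ell_D,\bar\Sigma^{-1})$ by Section B.3. Also,
$$\|Y_tY_t^\top-z_tz_t^\top\|\le\|Y_t-z_t\|\,(\|Y_t\|+\|z_t\|),$$
and the right side has $L^2$ norm at most $C\eta\sqrt p$. So replacing $Y_tY_t^\top-\Lambda_j$ by $z_tz_t^\top-I_p$ changes $\xi_t$ by $O(\sqrt{\kappa p/T})=o(1)$ in $L^2$.

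Let $N_t=T^{-1/2}\sum_{r\le t}\xi_r$, and let $e=\mathcal P(\Lambda_1-\Lambda_2)/\bar\eta$, a unit vector. Then
$$\frac{\mathcal PM_t}{T\bar\eta}=g(t/T)\,e+N_t-\frac tTN_T+O(1/T).$$
For deterministic $t\le t'$, (B.2) and Chebyshev's inequality give $\langle e,N_t\rangle=o_p(1)$ and $\langle N_t,N_{t'}\rangle=\vartheta t/T+o_p(1)$.

To make this uniform, split the time axis into $k$ equal cells. By Doob's inequality, the oscillation of $N$ on one cell has fourth moment at most $C(k^{-2}+T^{-1})$. Sum over the cells, let $T\to\infty$, and then let $k\to\infty$. Together with (B.1), this yields
$$\max_t\Big|\frac{\|\widehat Q_t\|^2}{(T\bar\eta)^2}-F(t/T)\Big|=o_p(1),\qquad F(u)=g(u)^2+\vartheta u(1-u).$$
On $(0,\tau)$ we have $F'(u)\ge2(1-\tau)^2u$. On $(\tau,1)$, since $(1-2u)/(1-u)$ is decreasing,
$$F'(u)=-2\tau^2(1-u)+\vartheta(1-2u)\le-2\tau^2(1-u)(1-\vartheta c_\tau)\le-\frac{2\epsilon\tau^2}{1+\epsilon}(1-u).$$
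Thus $F$ has a well-separated maximum at $\tau$, uniformly in $T$. Every maximizer of $\|\widehat Q_t\|$ is therefore $T^*+o_p(T)$.

The maximizer is almost surely unique when $T>p$. For $t<t'<T$, the difference $\|\widehat Q_t\|^2-\|\widehat Q_{t'}\|^2$ is a rational function of the data, so it suffices to show that it is not identically zero. Take $X_{t'}=\sqrt w\,e_1$ and $X_T=\sqrt{1-w}\,e_1$. Place $e_2,\dots,e_p$ at $p-1$ other times, and set the remaining observations to zero. Then $\widehat S=I_p/T$, and $\|\widehat Q_{t'}\|$ varies with $w$ while $\widehat Q_t$ does not.

***Proof of point (ii).*** With probability tending to one, $p\le\widehat T\le T-p$, and the sample covariances on both sides of $\widehat T$ are positive definite. Restrict the objective to sequences in $\mathcal S^p$ that are constant on each side. This restricted problem is strongly convex, so its unique minimizer depends continuously on $\lambda_2$.

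At $\lambda_2=\widehat\lambda$, the minimizer is the constant sequence $\widehat S^{-1}$, for which $Z_t=\widehat Q_t$. For $\lambda_2<\widehat\lambda$ it is not constant: a constant minimizer would equal $\widehat S^{-1}$ and violate $\|Z_{\widehat T}\|\le\lambda_2T$.

For $\lambda_2$ slightly below $\widehat\lambda$, continuity shows that its two values are positive definite and that $\|Z_t\|<\lambda_2T$ for all $t\ne\widehat T$. By Lemma A.1 it solves (2.1), and no solution has any other change point. Strong convexity of the restricted problem then gives uniqueness. ∎

### B.2 Proof of Theorem 3.2

***Step 1: the model.*** By continuity, choose $\Omega$ in the interior of $\mathcal K$, with no zero entry, such that $(1-\epsilon/2)\nu(\ell,\Omega)\ge(1-\epsilon)\nu(\ell)$. Write $H=H_\Omega$ and $G(x)=\nabla\ell(\Omega,x)$. Let $V$ be the covariance of $G(X)$ under $\mathcal N(0,\Omega^{-1})$, which is nonzero by (A.5). Rescaling the loss and the tuning parameters, we may assume $\operatorname{tr}V=1$.

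Take $D$ attaining $s(\ell,\Omega)$, normalized by $\|\mathcal J_\Omega D\|^2=(1-\epsilon)c_\tau\nu(\ell)$. Then
$$\|HD\|^2\le(1-\epsilon/2)\,c_\tau. \tag{B.3}$$
Set $\Sigma_1^{-1}=\Omega-D/\sqrt T$ and $\Sigma_2^{-1}=\Omega$. Both lie in $\mathcal K$ for large $T$, and $T\eta^2\to\|\mathcal J_\Omega D\|^2$. Define
$$Q_t=T^{-1/2}\Big(\sum_{r\le t}G(X_r)-\frac tT\sum_{r\le T}G(X_r)\Big).$$
By (A.5), $\mathbb EG(X_r)=T^{-1/2}(HD+o(1))$ for $r\le T^*$. The functional central limit theorem gives
$$Q_{\lfloor uT\rfloor}\Rightarrow Q(u)=V^{1/2}B(u)+g(u)HD, \tag{B.4}$$
where $B$ is a standard Brownian bridge in $\mathcal S^p$.

***Step 2: linearization.*** For a sequence $U=(U_t)$ in $\mathcal S^p$, put
$$\|U\|_T^2=T^{-1}\sum_t\|U_t\|^2,\qquad \mathrm{TV}(U)=\sum_t\|U_{t+1}-U_t\|,\qquad \|U\|_*=\|U\|_T+\mathrm{TV}(U).$$
Note that $\max_t\|U_t\|\le\|U\|_*$. All estimates below are uniform in $\lambda_1\le a_T/T$.

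We claim that, with probability tending to one, $\sum_t\ell_t$ has a stationary point $\widetilde\Theta=\Omega+o_p(1)$, and that for each fixed $R$,
$$T^{-1/2}\sum_{r\le t}\nabla\ell_r(\widetilde\Theta+U_r/\sqrt T)=Q_t+T^{-1}\sum_{r\le t}HU_r+o_p(1), \tag{B.5}$$
uniformly in $t$ and in $\|U\|_*\le R$.

The model is a local alternative to i.i.d. sampling from $\mathcal N(0,\Omega^{-1})$ and is contiguous to it. So it suffices to prove the claim for i.i.d. data. Near $\Omega$, the LASSO term is linear with slope $O(a_T)$. There $T^{-1}\sum_t\ell_t$ converges uniformly to $\mathbb E_\Omega\ell(\cdot,X)$, which has a strict local minimum at $\Omega$. This gives $\widetilde\Theta$.

By stationarity of $\widetilde\Theta$, the left side of (B.5) at $U=0$ equals
$$T^{-1/2}\Big(\sum_{r\le t}-\frac tT\sum_{r\le T}\Big)\nabla\ell(\widetilde\Theta,X_r).$$
Both the LASSO term and the population mean cancel in this expression. The class $\{\nabla\ell(\Theta,\cdot)\}$ is Lipschitz in $\Theta$ with a square-integrable constant, so it is Donsker. For a Donsker class, the sequential empirical process converges weakly and is asymptotically equicontinuous [13, Theorem 2.12.1]. Hence the display equals $Q_t+o_p(1)$ uniformly.

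For general $U$, Taylor's formula adds $T^{-1}\sum_{r\le t}\nabla^2\ell(\Omega,X_r)U_r+o_p(1)$. The remainder is $o_p(1)$ because the expected modulus of continuity of $\nabla^2\ell(\cdot,X)$ at $\Omega$ tends to zero. Finally,
$$\max_t\Big\|\sum_{r\le t}\big(\nabla^2\ell(\Omega,X_r)-H\big)\Big\|_s=o_p(T)$$
by the law of large numbers. Summation by parts now gives (B.5).

***Step 3: successful minimizers are local.*** Take $\delta<\min(\tau,1/2-\tau)$ and write $\lambda=\lambda_2\sqrt T$. Call a minimizer *successful* if it witnesses $\mathcal L(\delta,a_T)$, and write it as $\widetilde\Theta+U_t/\sqrt T$. We show that, outside an event of arbitrarily small limiting probability, all successful minimizers satisfy $\lambda\ge\lambda_0$ and $\|U\|_*\le R$, for suitable constants $\lambda_0,R>0$. Convexity is used as in [11].

Suppose first that $\lambda\le1$. From $t_0=\lfloor T/2\rfloor$ onward, a successful minimizer equals a constant $A=\widetilde\Theta+U_T/\sqrt T$. For each $t\ge t_0$, the matrix $A$ therefore minimizes
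$$\Theta\mapsto\sum_{r>t}\ell_r(\Theta)+\lambda\sqrt T\,\|\Theta-A\|. \tag{B.6}$$
Comparing with $\widetilde\Theta$ gives $f(U_T)\le\|U_T\|$, where
$$f(M)=\sum_{r>t_0}\big[\ell_r(\widetilde\Theta+M/\sqrt T)-\ell_r(\widetilde\Theta)\big].$$
This function is convex and vanishes at $0$. By (B.5), it equals $-\langle Q_{t_0},M\rangle+\frac14\langle M,HM\rangle+o_p(1)$ on bounded sets. Hence $U_T=O_p(1)$.

The first-order condition for (B.6) then gives $\|Q_t-(1-t/T)HU_T\|\le\lambda+o_p(1)$. Using it at $t_0$ and at $t_1=\lfloor3T/4\rfloor$, we obtain
$$\|Q_{t_0}-2Q_{t_1}\|\le3\lambda+o_p(1).$$
The left side converges in law to an almost surely positive variable. This provides $\lambda_0$.

Now let $\lambda\ge\lambda_0$. Integrate (B.5) and sum by parts. On $\|U\|_*\le R$, the objective minus its value at $U=0$ equals
$$-\sum_t\langle Q_t,U_{t+1}-U_t\rangle+\frac1{2T}\sum_t\langle U_t,HU_t\rangle+\lambda\,\mathrm{TV}(U)+o_p(1).$$
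By (B.4), with probability as close to one as desired, $(Q_t)$ lies within $\lambda_0/2$ of its linear interpolation on a fixed finite grid, and the increments of this interpolation are at most $R_0/T$ for a constant $R_0$. The display is then at least
$$\tfrac12\lambda_{\min}(H)\|U\|_T^2-R_0\|U\|_T+\tfrac12\lambda_0\mathrm{TV}(U)-o_p(1).$$
For large $R$, this is positive on $\|U\|_*=R$. By convexity, every minimizer has $\|U\|_*<R$.

***Step 4: the dual variable at the last change point.*** Fix a successful minimizer as in Step 3. Let $Z_t$ now denote the left side of (B.5), which is the quantity of Lemma A.1 divided by $\sqrt T$. Let $\bar U$ be the time average of $U$, and put
$$Y_t=T^{-1}\sum_{r\le t}H(U_r-\bar U),\qquad Q'_t=Z_t-Y_t .$$
Since $Z_T=Q_T=0$, (B.5) gives $H\bar U=o_p(1)$, and so $\max_t\|Q'_t-Q_t\|=o_p(1)$. By Lemma A.1,
$$Y_0=Y_T=0,\qquad \partial^2Y_t=\mu_tH(Q'_t+Y_t),$$
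where $\mu_t\ge0$ vanishes outside $\widehat{\mathcal T}\subset J=\{t:|t-T^*|\le\delta T\}$.

Use superscripts for coordinates in an eigenbasis of $H$, with eigenvalues $h_1\le h_2\le\cdots$. Let $\phi^i$ solve
$$\partial^2\phi^i_t=\mu_th_i\phi^i_t,\qquad \phi_0^i=\phi_T^i=1 .$$
This linear system has a unique solution, by Lemma A.2 with $f=0$. Applying that lemma to $\pm(\phi^i-1)$ gives $0\le\phi^i\le1$. Applying it to $\phi^{i+1}-\phi^i$, with $\pi=\mu h_{i+1}$ and $f=(1-h_i/h_{i+1})\phi^i\ge0$, gives $\phi^{i+1}\le\phi^i$.

Put $q_T=Q_{T^*}$ and $y=Y^i+(1-\phi^i)q_T^i$. Then $y_0=y_T=0$, and
$$\partial^2y_t=\mu_th_i\,(y_t+Q'^i_t-q^i_T),\qquad Z_t^i-\phi^i_tq_T^i=y_t+Q'^i_t-q_T^i .$$
Lemma A.2, applied to $\pm y$, gives $|y_t|\le\max_{r\in J}|Q'^i_r-q_T^i|$.

Let $b=\max\widehat{\mathcal T}$ and $\zeta=(\phi_b^iq_T^i)_i$. We obtain
$$\|Z_b-\zeta\|\le2\omega_T+o_p(1),\qquad \omega_T^2=\sum_i\max_{t\in J}|Q^i_t-q_T^i|^2. \tag{B.7}$$
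Let $\Pi_k$ project onto the first $k\ge0$ eigenvectors of $H$. The numbers $\phi^i_b$ lie in $[0,1]$ and are nonincreasing in $i$, so $\zeta\in\mathcal Z(q_T)$. This set does not depend on the tuning parameters.

After time $b$, the sequence $Y_t$ is affine. Thus, for $t\ge b$,
$$Z_t=Q'_t+\frac{T-t}{T-b}(Z_b-Q'_b),\qquad \|Z_t\|\le\lambda=\|Z_b\| .$$
Take $v\in[3\delta,1]$ and $t=\lfloor(\tau+v(1-\tau))T\rfloor$. For large $T$ we have $t>b$, and $(T-t)/(T-b)$ is within $2\delta+o(1)$ of $1-v$. Using (B.7) and $\|\zeta-q_T\|\le\|q_T\|$, we get, uniformly in $v$,
$$\|(1-v)\zeta+Q_t-(1-v)q_T\|\le\|\zeta\|+5\omega_T+2\delta\|q_T\|+o_p(1). \tag{B.8}$$

***Step 5: passage to the limit.*** Define
$$q=Q(\tau),\qquad \beta(v)=Q(\tau+v(1-\tau))-(1-v)q,\qquad \omega^2=\sum_i\max_{|u-\tau|\le\delta}|Q^i(u)-q^i|^2 .$$
Take the difference of the two sides of (B.8), omitting the $o_p(1)$ term. Maximize it over $v$ and then minimize over $\zeta\in\mathcal Z(q_T)$. The result is a functional of the path that is continuous in the uniform norm. By (B.4) and the portmanteau theorem, $\limsup_T\mathbb P(\mathcal L(\delta,a_T))$ is at most the probability that some $\zeta\in\mathcal Z(q)$ satisfies
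$$\|(1-v)\zeta+\beta(v)\|\le\|\zeta\|+5\omega+2\delta\|q\|\quad\text{for all }v\in[3\delta,1]. \tag{B.9}$$

The function $g$ is affine on $[\tau,1]$ and vanishes at $1$, so the drift cancels in $\beta$. Hence $\beta/\sqrt{1-\tau}$ is $V^{1/2}$ times a standard Brownian bridge, independent of $q$. The vector $q/\sqrt{1-\tau}$ has covariance $\tau V$, and by (B.3),
$$\frac{2\mathbb E\|q\|^2}{1-\tau}=2\tau+2\tau^2(1-\tau)\|HD\|^2\le1-\gamma,\qquad \gamma=\frac{\epsilon(1-2\tau)}2 .$$
Doob's inequality in each coordinate gives $\mathbb E\omega^2\le C\delta$. So $5\omega+2\delta\|q\|\le\delta^{1/4}$ outside an event of probability at most $C\sqrt\delta$.

Lemma A.3 now shows that the probability of (B.9) tends to zero along any sequence $\delta_n\downarrow0$, whatever the accompanying dimensions, condition numbers and losses. It is therefore at most $\epsilon$ for some $\delta$ depending only on $\tau$ and $\epsilon$. ∎

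### B.3 Proof of Proposition 4.1

Take $\Omega=\operatorname{diag}(\theta_i)$ and $\Sigma=\Omega^{-1}$. Put $z=\Omega^{1/2}X$ and $\rho_{ij}=(\theta_i+\theta_j)/(2\sqrt{\theta_i\theta_j})$.

***Proof of point (i).*** For $\ell_D$, the gradient is $\mathrm{Sym}(\Omega XX^\top)-I_p$, with entries $\rho_{ij}(zz^\top-I_p)_{ij}$. Also $H_\Omega D=\mathrm{Sym}(\Sigma D)$ has entries $\rho_{ij}(\mathcal J_\Omega D)_{ij}$. Since $\rho_{ij}\ge1=\rho_{ii}$, we get $s(\ell_D,\Omega)=1$ and
$$\nu(\ell_D,\Omega)=p+\sum_{i,j}\rho_{ij}^2=p+\tfrac12\big(p^2+\operatorname{tr}\Omega\operatorname{tr}\Sigma\big).$$
This expression is convex in each $\theta_i$ separately. So its maximum on $[1,\kappa]^p$ is attained with $k$ eigenvalues equal to $\kappa$ and the rest equal to $1$, for some $k$. In that case $\operatorname{tr}\Omega\operatorname{tr}\Sigma=p^2+k(p-k)(\kappa-1)^2/\kappa$. The choice $k=\lfloor p/2\rfloor$ gives $\nu^*$.

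***Proof of point (ii).*** For $\ell_G$, the gradient is $XX^\top-\Sigma$ and $H_\Omega=\mathcal J_\Omega^2$. Hence
$$\nu(\ell_G,\Omega)=\frac{(\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2}{\lambda_{\min}(\Sigma)^2}.$$
At $\Omega=\operatorname{diag}(\kappa,1,\dots,1)$, this is at least $\kappa^2p(p-1)$. ∎

### B.4 Proof of Theorem 4.2

We use the notation of Lemma A.4. By construction, for every orthogonal $O$,
$$\bar\ell(O\Theta O^\top,Ox)=\bar\ell(\Theta,x). \tag{B.10}$$

***Proof of point (i).*** We may assume that $p$ is large and that $\nu(\ell)\le\nu^*$. Then (A.7) gives
$$(\mathbb E\|G\|^2)^{1/2}\le2s\rho p. \tag{B.11}$$
Let $L=\lceil p^{1/12}\rceil$ and $n=\lceil p^{3/4}\rceil$. Choose a diagonal $\Omega$ whose distinct eigenvalues are
$$\theta_\alpha=\Big(1+\frac\alpha L(\sqrt\kappa-1)\Big)^2,\qquad \alpha=0,\dots,L.$$
For $0<\alpha<L$, give $\theta_\alpha$ multiplicity $n_\alpha=n$. Divide the remaining dimensions as equally as possible between $n_0$ and $n_L$.

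Let $x_\alpha$ be the projection of $X$ onto the $\alpha$th eigenspace, and put
$$z_{(\alpha)}=\sqrt{\theta_\alpha}\,x_\alpha,\qquad \chi_\alpha=\|z_{(\alpha)}\|^2/n_\alpha,\qquad u_\alpha=x_\alpha/\|x_\alpha\|^2 .$$
By Lemma A.4, for $\alpha\ne\beta$,
$$m_{\alpha\beta}:=\frac{\mathbb E[z_{(\alpha)}^\top Gz_{(\beta)}]}{n_\alpha n_\beta}\ge s .$$

*The telescoping identity.* Fix a value of $X$. If $a$ and $b$ are orthogonal to $X$, the rotations generated by $A=ab^\top-ba^\top$ fix $X$. Differentiating (B.10) along them gives $\langle G,[A,\Omega]\rangle=0$, that is, $a^\top[\Omega,G]\,b=0$.

Since $u_\alpha^\top X=1$ for every $\alpha$, we may take $a=u_\alpha-u_0$ and $b=u_\beta-u_0$. Put $\Gamma_{\alpha\beta}=u_\alpha^\top[\Omega,G]u_\beta$. As $[\Omega,G]$ is antisymmetric, we obtain
$$\Gamma_{\alpha\beta}=\Gamma_{\alpha0}-\Gamma_{\beta0},\qquad \Gamma_{00}=0. \tag{B.12}$$

*Taking expectations.* Put $d_{\alpha\beta}=(\theta_\alpha-\theta_\beta)\sqrt{\theta_\alpha\theta_\beta}$. Then
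$$\Gamma_{\alpha\beta}=d_{\alpha\beta}\,\frac{z_{(\alpha)}^\top Gz_{(\beta)}}{\|z_{(\alpha)}\|^2\|z_{(\beta)}\|^2}.$$
It follows that
$$d_{\alpha\beta}m_{\alpha\beta}=\mathbb E[\Gamma_{\alpha\beta}\chi_\alpha\chi_\beta],\qquad |\Gamma_{\alpha0}|\le\frac{d_{L0}\|G\|}{\|z_{(\alpha)}\|\,\|z_{(0)}\|}.$$
The variables $\|z_{(\alpha)}\|^2$ are independent chi-squares with at least $n$ degrees of freedom, and $n_0\ge p/3$. So $\chi_\alpha\chi_\beta-1$ has $L^4$ norm at most $Cn^{-1/2}$. For $\alpha\ge1$, the variable $(\|z_{(\alpha)}\|\|z_{(0)}\|)^{-1}$ has $L^4$ norm at most $C(np)^{-1/2}$. By (B.11), (B.12) and Hölder's inequality,
$$\big|d_{\alpha\beta}m_{\alpha\beta}-(\mathbb E\Gamma_{\alpha0}-\mathbb E\Gamma_{\beta0})\big|\le C\,d_{L0}\,s\rho\,\frac{\sqrt p}{n}.$$
Sum this over the pairs $(\alpha,\alpha-1)$ and compare with the pair $(L,0)$. The expectations telescope, and we get
$$d_{L0}m_{L0}\ge s\sum_{\alpha=1}^Ld_{\alpha,\alpha-1}-C\,d_{L0}\,s\rho\,\frac{L\sqrt p}{n}.$$

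*Evaluating the sum.* By the choice of the eigenvalues,
$$\sqrt{\theta_\alpha\theta_{\alpha-1}}=\frac{\theta_\alpha+\theta_{\alpha-1}}2-\frac{(\sqrt\kappa-1)^2}{2L^2}.$$
Since $d_{L0}=(\kappa-1)\sqrt\kappa$, this gives
$$\sum_{\alpha=1}^Ld_{\alpha,\alpha-1}=(\kappa-1)\Big(\frac{\kappa+1}2-\frac{(\sqrt\kappa-1)^2}{2L^2}\Big)\ge d_{L0}\,\rho\,(1-L^{-2}).$$
Each of $L^{-2}$, $L\sqrt p/n$ and $Ln/p$ is $O(p^{-1/6})$. Hence
$$m_{L0}\ge s\rho\,(1-Cp^{-1/6}),\qquad (1-Cp^{-1/6})\lfloor p^2/4\rfloor\le n_0n_L\le\lfloor p^2/4\rfloor .$$
Applying (A.6) to the top and bottom eigenspaces proves (i).

***Proof of point (ii).*** Let $\Omega$ be diagonal, with $\lfloor p/2\rfloor$ eigenvalues equal to $\kappa$ and the others equal to $1$. Order the coordinates so that $e_1,e_2$ have eigenvalue $\kappa$ and $e_3,e_4$ have eigenvalue $1$. Put $\Sigma=\Omega^{-1}$.

The loss $\bar\ell$ is convex near $\mathcal K$ and affine in $xx^\top$. Write $\bar\ell(\Theta;S)$ for the result of replacing $xx^\top$ by $S$, and put $H^S=\nabla^2\bar\ell(\Omega;S)$. Every $S\succeq0$ is an average of matrices $xx^\top$, so $H^S\succeq0$ for such $S$.

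Fisher consistency gives $\nabla\bar\ell(\Omega;S)=\mathcal W(S-\Sigma)$ for a linear operator $\mathcal W$. By (A.5), $H=\mathcal W\mathcal J_\Omega^2$.

The self-adjoint operator $H$ commutes with conjugation by the orthogonal matrices that fix $\Omega$. Under this group, the following three subspaces are irreducible, and each occurs once in $\mathcal S^p$:

- the traceless matrices on the top eigenspace;
- the traceless matrices on the bottom eigenspace;
- the matrices supported on the off-diagonal blocks.

By Schur's lemma, $H$ is scalar on each of them. So is $\mathcal J_\Omega$, and hence so is $\mathcal W$. Call the three values of $\mathcal W$, in this order, $w_1$, $w_2$ and $w$. From $H\succeq s\mathcal J_\Omega$,
$$w_1\ge s\kappa,\qquad w_2\ge s. \tag{B.13}$$
On the off-diagonal blocks, $G_{ij}=wz_iz_j/\sqrt\kappa$. So (A.6) holds with $m=w/\sqrt\kappa$, and it suffices to prove that $w\ge s(\kappa+1)/2$.

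Take $S=\Sigma+\Delta$, where
$$\Delta=\kappa^{-1}(P_1-P_2)+(P_3-P_4)+2\kappa^{-1/2}E_{13}.$$
On the first four coordinates, $S=2uu^\top$ with $u=\kappa^{-1/2}e_1+e_3$. Hence $S\succeq0$. We test convexity in the direction $M=E_{12}-\kappa^{-1/2}E_{23}$, which satisfies $MS=0$.

First, the linear functional $\Delta'\mapsto\langle E_{12},(H^{\Sigma+\Delta'}-H)E_{12}\rangle$ is invariant under two conjugations. The permutation $(1\,2)(3\,4)$ negates the diagonal part of $\Delta$, and the sign change on the bottom eigenspace negates $E_{13}$. So the functional vanishes at $\Delta$, and
$$\langle E_{12},H^SE_{12}\rangle=\langle E_{12},HE_{12}\rangle=2w_1/\kappa^2. \tag{B.14}$$

Second, (B.10) implies $\nabla\bar\ell(O\Omega O^\top;OSO^\top)=O\nabla\bar\ell(\Omega;S)O^\top$. Differentiating along $O=e^{tA}$, with $A=e_3e_2^\top-e_2e_3^\top$, gives
$$H^S[A,\Omega]+\mathcal W[A,S]=[A,\mathcal W\Delta].$$
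The three commutators are
$$[A,\Omega]=(\kappa-1)E_{23},\qquad [A,S]=-2E_{23}-2\kappa^{-1/2}E_{12},$$
$$[A,\mathcal W\Delta]=-(w_1/\kappa+w_2)E_{23}-2\kappa^{-1/2}wE_{12}.$$
Consequently,
$$(\kappa-1)H^SE_{23}=(2w-w_1/\kappa-w_2)E_{23}+2\kappa^{-1/2}(w_1-w)E_{12}. \tag{B.15}$$

Combining (B.14) and (B.15), and using $\|E_{ij}\|^2=2$, we find
$$0\le\frac{\kappa(\kappa-1)}2\,\langle M,H^SM\rangle=6w-\Big(3+\frac2\kappa\Big)w_1-w_2 .$$
By (B.13), $6w\ge3s(\kappa+1)$, as required. ∎
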